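# Sliding blocks estimators of the ruin and large deviation indices when small jumps are not negligible

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Peak over Threshold framework, sliding and disjoint blocks estimators of cluster indices are known to share their limiting variance. For the ruin and large deviation indices this has been proved only for blocks in which the small observations have a negligible total size. We treat longer blocks of geometrically mixing, regularly varying time series. If the mean is negative, sliding blocks reduce the variance of the ruin estimator by an explicit factor that does not depend on the serial dependence. For very long blocks the gain is unbounded and stable limits appear. If the mean is zero and the tail index exceeds two, we find both variances throughout Nagaev's transition from Gaussian deviations to a single big jump. In both cases the variances agree exactly when the sliding blocks estimator is consistent for the ruin index.

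## 1 Introduction

Let $\{X_j,j\in\mathbb Z\}$ be a real-valued, stationary, regularly varying time series with tail index $\alpha>1$ and mean $\mu$. Write $\bar F(u)=\mathbb P(|X_0|>u)$ and $\boldsymbol X_{i,j}=(X_i,\dots,X_j)$. Let the thresholds $u_n$ and the block lengths $r_n$ satisfy
$$
k_n:=n\bar F(u_n)\to\infty,\qquad r_n\bar F(u_n)\to0,\qquad r_n\ge n^{\epsilon}\ \text{ for some }\epsilon>0. \tag{1.1}
$$
The first two conditions define the Peak over Threshold (PoT) framework. We study the probability
$$
\psi_n=\mathbb P(A_0),\qquad A_i=\{K(\boldsymbol X_{i+1,i+r_n})>u_n\},
$$
for two functionals $K$:

- $\Sigma(\boldsymbol x)=\sum_jx_j$, which leads to the large deviation index $\theta_\Sigma$;
- $R(\boldsymbol x)=\sup_i\big(\sum_{j\le i}x_j\big)_+$, which leads to the ruin index $\theta_R$.

For $K=R$, $\psi_n$ is the probability of ruin by time $r_n$ with initial capital $u_n$. If the blocks are short enough, then $\psi_n/(r_n\bar F(u_n))\to\theta_K$.

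Put $q_n=n-r_n+1$ and $m_n=\lfloor n/r_n\rfloor$. The sliding and the disjoint blocks estimators of $\psi_n$ are
$$
\hat\psi_n^{\rm sl}=\frac1{q_n}\sum_{i=0}^{q_n-1}\mathbf 1_{A_i},\qquad
\hat\psi_n^{\rm dj}=\frac1{m_n}\sum_{j=0}^{m_n-1}\mathbf 1_{A_{jr_n}} .
$$
Both are unbiased. Dividing them by $r_n\bar F(u_n)$ gives the usual statistics $\tilde\theta_n^{\rm sl}$ and $\tilde\theta_n^{\rm dj}$ for the index. We compare the two methods through
$$
e_n=\operatorname{Var}(\hat\psi_n^{\rm sl})/\operatorname{Var}(\hat\psi_n^{\rm dj}).
$$

The theory of disjoint blocks statistics is due to Drees and Rootzén [10]. Drees and Neblung [9] showed that sliding never increases the limiting variance. Cissokho and Kulik [7] proved that the two limiting variances are equal for a large class of functionals, and presented this as the feature that separates PoT from the block maxima method. For $\Sigma$ and $R$ their theorem assumes asymptotic negligibility of small jumps: for all $\eta>0$,
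$$
\lim_{\varepsilon\to0}\limsup_{n\to\infty}
\frac{\mathbb P\big(\sum_{j=1}^{r_n}|X_j|\mathbf 1\{|X_j|\le\varepsilon u_n\}>\eta u_n\big)}{r_n\bar F(u_n)}=0. \tag{1.2}
$$
By the ergodic theorem, (1.2) forces $r_n=o(u_n)$. The PoT framework allows $r_n$ to be almost as large as $u_n^\alpha$. Moreover, when $\mu<0$ the time to ruin is of order $u_n$, so (1.2) excludes the horizons on which ruin typically occurs. We therefore ask: *does the equality of variances extend to the rest of the PoT range, and if not, what replaces it?*

Section 2 recalls the cluster measure. Section 3 states the assumptions, which involve small jumps only in blocks of polylogarithmic length, and describes $\psi_n$ for long blocks.

The main results are Theorems 4.1–4.3. For $K=R$ they give the following answers.

- If $\mu r_n/u_n\to c\le0$, then
$$
e_n\to\frac{2\int_0^1v(1+|c|v)^{-\alpha}\,dv}{\int_0^1(1+|c|v)^{-\alpha}\,dv}. \tag{1.3}
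$$
The limit is smaller than one unless $c=0$.
- If $\mu<0$ and $r_n/u_n\to\infty$, then $e_n\to0$. For $\alpha\neq2$ the limit law of $\hat\psi_n^{\rm sl}$ is Gaussian, stable, or intermediate between the two. This estimator always has vanishing relative error, even when $\hat\psi_n^{\rm dj}=0$ with probability tending to one.
- If $\mu=0$ and $\alpha>2$, then $\psi_n$ is asymptotically the sum of a big jump term and a Gaussian term. In the variance, sliding leaves the first term unchanged. It multiplies the second by $(7/2+4/\pi)\sigma^2r_n/u_n^2$, where $\sigma^2$ is the long-run variance.

Thus rarity of the events $A_i$ does not by itself make the two methods equivalent. Corollary 4.4 gives the exact range of equivalence. Section 5 treats data-based thresholds and discusses earlier work. The proofs are in Section 6.

## 2 Preliminaries

### 2.1 Notation

We write $S_j=X_1+\dots+X_j$ and $\|\boldsymbol x\|=\sum_j|x_j|$. Finite vectors are viewed as sequences by adding zeros. The standard normal density and tail are $\varphi$ and $\bar\Phi$. The letter $C$ denotes positive constants that may change from line to line.

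### 2.2 Classes of functions

Let $\mathcal K_1$ be the class of shift-invariant functionals on $\ell_1$ that are Lipschitz with respect to $\|\cdot\|$ and satisfy $K(z\boldsymbol x)=zK(\boldsymbol x)$ for $z\ge0$. It contains $\Sigma$, $R$, $\|\cdot\|$ and the $l$-th largest of the $|x_j|$. It is closed under positive multiples and under finite maxima and minima. We also use $\mathcal E(\boldsymbol x)=\sum_j\mathbf 1\{|x_j|>1\}$.

### 2.3 Cluster measure and cluster indices

The tail process $\boldsymbol Y$ of [2] is the limit in law of $\{X_j/u\}$ given $|X_0|>u$, as $u\to\infty$. Under (3.1) below, $Y_j\to0$ as $|j|\to\infty$. Let $\vartheta$ be the probability that $|Y_j|$ first attains its maximum at $j=0$. Let $\boldsymbol Q$ have the law of $\boldsymbol Y/|Y_0|$ given this event. The cluster measure and the index of $K\in\mathcal K_1$ are
$$
\nu^*=\vartheta\int_0^\infty\mathbb P(z\boldsymbol Q\in\cdot)\,\alpha z^{-\alpha-1}dz,\qquad
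\theta_K=\nu^*(K>1)=\vartheta\,\mathbb E[K_+^\alpha(\boldsymbol Q)] ;
$$
see [13, Chapters 5 and 6]. By homogeneity, $\nu^*(K>z)=\theta_Kz^{-\alpha}$.

## 3 Convergence of cluster measure

### 3.1 Weak dependence and anticlustering conditions

For a level $L\to\infty$ put $b=b(L)=\lceil\log^3L\rceil$.

**Assumption 3.1.** The $\beta$-mixing coefficients satisfy $\beta_j\le Ce^{-j/C}$. For all $s,t,\eta>0$,
$$
\lim_{m\to\infty}\limsup_{L\to\infty}\mathbb P\Big(\max_{m\le|j|\le b}|X_j|>sL\ \Big|\ |X_0|>tL\Big)=0, \tag{3.1}
$$
$$
\lim_{\varepsilon\to0}\limsup_{L\to\infty}
\frac{\mathbb P\big(\sum_{j=1}^{b}|X_j|\mathbf 1\{|X_j|\le\varepsilon L\}>\eta L\big)}{b\bar F(L)}=0. \tag{3.2}
$$

Conditions (3.1) and (3.2) are the anticlustering and small jumps conditions of [7], imposed on blocks of length $b$. They do not involve $r_n$.

**Lemma 3.2.** *Conditions (3.1) and (3.2) hold for $m$-dependent series. They also hold if, for some $p\in(0,\alpha)$ and $\rho\in(0,1)$,*
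$$
\mathbb E\big[|X_j|^p\mid X_i,\ i\le0\big]\le C(\rho^j|X_0|^p+1),\qquad j\ge1. \tag{3.3}
$$

Inequality (3.3) holds for AR(1) processes and for the usual regularly varying solutions of stochastic recurrence equations. It is preserved when a constant premium is subtracted from $X_j$.

We use the following known result.

**Proposition 3.3** ([7, Proposition 3.9]; [13, Chapter 6]). *Under (3.1) and (3.2), for every $K\in\mathcal K_1$ and $z>0$,*
$$
\lim_{L\to\infty}\frac{\mathbb P(K(\boldsymbol X_{1,b})>zL)}{b\bar F(L)}=\theta_Kz^{-\alpha}<\infty .
$$

By monotonicity, the convergence is uniform in $z\ge z_0$ for each $z_0>0$.

### 3.2 Long blocks

From now on, (1.1) and Assumption 3.1 are in force, $K\in\{\Sigma,R\}$, and $\theta:=\theta_K>0$. We distinguish three regimes.

- **(I)** $\mu r_n/u_n\to c\in(-\infty,1)$, and $r_n\le u_n^\gamma$ eventually for some $\gamma<\alpha\wedge2$. If $\mu\ne0$, the second condition follows from the first.
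- **(II)** $K=R$, $\mu<0$ and $r_n/u_n\to\infty$.
- **(III)** $\mu=0$, $\alpha>2$, $\sigma^2:=\sum_{j\in\mathbb Z}\operatorname{Cov}(X_0,X_j)>0$, and $x_n:=u_n/(\sigma\sqrt{r_n})\to\infty$.

In regime (I) the small jumps add up to a linear drift. The effect of a cluster $\boldsymbol x$ may then depend on its relative position $v\in[0,1]$ in the block. Define
$$
g(\boldsymbol x,v)=\begin{cases}\Sigma(\boldsymbol x)+c,&K=\Sigma,\\ \max\{R(\boldsymbol x)+cv,\ \Sigma(\boldsymbol x)+c\},&K=R,\end{cases}
\qquad h=\mathbf 1\{g>1\}, \tag{3.4}
$$
and $\bar h(\boldsymbol x)=\int_0^1h(\boldsymbol x,v)\,dv$. For regime (III), put $\omega_\Sigma=1$ and $\omega_R=2$.

**Proposition 3.4.** *In regimes (I), (II) and (III) we have, respectively,*
$$
\psi_n\sim\nu^*(\bar h)\,r_n\bar F(u_n),\qquad
\psi_n\sim\frac{\theta\,u_n\bar F(u_n)}{(\alpha-1)|\mu|},\qquad
\psi_n\sim\theta\,r_n\bar F(u_n)+\omega_K\bar\Phi(x_n).
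$$

Formulas of this kind are classical; see Section 5.2. Here they are obtained along with the variances.

## 4 Limit theorems for blocks estimators

### 4.1 Main results

**Theorem 4.1.** *In regime (I), with $\theta_n=\psi_n/(r_n\bar F(u_n))$,*
$$
\sqrt{k_n}\,\big(\tilde\theta_n^{\rm sl}-\theta_n,\ \tilde\theta_n^{\rm dj}-\theta_n\big)\xrightarrow{d}(G,\ G+G'), \tag{4.1}
$$
*where $G$ and $G'$ are independent centered normal variables with variances $\nu^*(\bar h^2)$ and $\nu^*(\bar h-\bar h^2)$. The variances converge as well, so that $e_n\to\nu^*(\bar h^2)/\nu^*(\bar h)$. This limit equals one if $K=\Sigma$. If $K=R$ and $c\le0$, it is given by (1.3). If $K=R$ and $0<c<1$, it equals one if and only if $\theta_R=\theta_\Sigma$.*

**Theorem 4.2.** *Consider regime (II).*

*(a) We have $\hat\psi_n^{\rm sl}/\psi_n\to1$ in probability, $\operatorname{Var}(\hat\psi_n^{\rm dj})\sim r_n\psi_n/n$ and $e_n\to0$. If $k_nu_n/r_n\to\infty$, then $\hat\psi_n^{\rm dj}$ is asymptotically normal. If $k_nu_n/r_n\to0$, then $\mathbb P(\hat\psi_n^{\rm dj}=0)\to1$.*

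*(b) If $\alpha>2$, then*
$$
\sqrt{k_n}\Big(\frac{\hat\psi_n^{\rm sl}}{\psi_n}-1\Big)\xrightarrow{d}\mathcal N\Big(0,\frac{2(\alpha-1)}{\theta(\alpha-2)}\Big).
$$

*(c) Let $\alpha<2$. Choose $a_n$ with $n\bar F(a_n)\to1$, and suppose that $|\mu|r_n/a_n\to\lambda\in[0,\infty]$. If $\lambda=0$, then*
$$
\frac{\sqrt n\,(\hat\psi_n^{\rm sl}-\psi_n)}{r_n\sqrt{\bar F(|\mu|r_n)}}\xrightarrow{d}\mathcal N\Big(0,\frac{2\theta}{2-\alpha}\Big).
$$
*If $\lambda\in(0,\infty]$, then $n|\mu|a_n^{-1}(\hat\psi_n^{\rm sl}-\psi_n)\xrightarrow{d}\Lambda_\lambda$, where*
$$
\log\mathbb Ee^{\mathrm it\Lambda_\lambda}=\theta\int_0^\infty\big(e^{\mathrm it(z\wedge\lambda)}-1-\mathrm it(z\wedge\lambda)\big)\alpha z^{-\alpha-1}dz .
$$
*In particular, $\Lambda_\infty$ is $\alpha$-stable and totally skewed to the right.*

**Theorem 4.3.** *In regime (III),*
$$
\operatorname{Var}(\hat\psi_n^{\rm dj})\sim\frac{r_n}n\Big\{\theta r_n\bar F(u_n)+\omega_K\bar\Phi(x_n)\Big\},
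$$
$$
\operatorname{Var}(\hat\psi_n^{\rm sl})\sim\frac{r_n}n\Big\{\theta r_n\bar F(u_n)+d_K\frac{\bar\Phi(x_n)}{x_n^2}\Big\},
$$
*where $d_\Sigma=4$ and $d_R=7+8/\pi$. Each estimator, centered at $\psi_n$ and divided by its standard deviation, converges in law to $\mathcal N(0,1)$.*

**Corollary 4.4.** *Let $K=R$. Assume that $\mu<0$, or that (III) holds. The following are equivalent:*

1. *$e_n\to1$;*
2. *$\tilde\theta_n^{\rm sl}\to\theta_R$ in probability;*
3. *$r_n=o(u_n)$ in the case $\mu<0$, and $\bar\Phi(x_n)=o(r_n\bar F(u_n))$ in the case (III).*

For a negative mean, the range $r_n=o(u_n)$ therefore cannot be enlarged. In regime (III), the equality of variances persists up to $r_n$ of order $u_n^2/\log u_n$.

### 4.2 Examples

In these examples $\bar F(u)$ is asymptotically a constant multiple of $u^{-\alpha}$.

**Example 4.5 (Horizon proportional to the capital).** Let $K=R$, $\alpha=3$ and $c\le0$. The limit in (1.3) is $2/(2+|c|)$. If the expected profit over the horizon is twice the initial capital, sliding blocks halve the variance, whatever the clustering of the claims.

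**Example 4.6 (Long horizon).** Let $K=R$ and $\mu<0$. Take $\alpha=3$, $u_n=n^{0.3}$ and $r_n\sim n^{1/2}$. With probability tending to one, no disjoint block is ruined. Yet $\hat\psi_n^{\rm sl}/\psi_n$ is asymptotically normal at the rate $\sqrt{k_n}$.

Now take $\alpha=3/2$, $u_n=n^{0.6}$ and $r_n\sim n^\delta$ with $0.6<\delta<0.9$. The limit is Gaussian for $\delta<2/3$ and stable for $\delta>2/3$. All these choices satisfy (1.1).

**Example 4.7 (Two transitions).** In regime (III), the two terms in $\psi_n$, and in the disjoint blocks variance, are comparable when
$$
x_n^2=(\alpha-2)\log r_n+(\alpha-1)\log\log r_n+O(1).
$$
The two terms in the sliding blocks variance are comparable when
$$
x_n^2=(\alpha-2)\log r_n+(\alpha-3)\log\log r_n+O(1).
$$
Between these levels, the mean of $\hat\psi_n^{\rm sl}$ is governed by the small jumps and its variance by the big ones.

## 5 Comments and extensions

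### 5.1 Data-based thresholds

Write $\psi_n(u)$ and $\hat\psi_n^\bullet(u)$, $\bullet\in\{{\rm sl},{\rm dj}\}$, to display the threshold. Suppose that $k_n$ is an integer, and let $\hat u_n$ be the $(k_n+1)$-th largest of $|X_1|,\dots,|X_n|$. Up to the treatment of edge terms, the data-based estimators of [7] are
$$
\hat\theta_n^\bullet=\frac{n}{r_nk_n}\,\hat\psi_n^\bullet(\hat u_n).
$$

**Proposition 5.1.** *Consider regime (I). Assume that*
$$
\lim_{m\to\infty}\limsup_{L\to\infty}\frac1{\bar F(L)}\sum_{j=m}^b\mathbb P(|X_0|>L/2,\ |X_j|>L/2)=0. \tag{5.1}
$$
*Assume also that there is a constant $\kappa$ such that, for all $t\in\mathbb R$ and $u_{n,t}=u_n(1+t/\sqrt{k_n})$,*
$$
\sqrt{k_n}\,\frac{\bar F(u_{n,t})-\bar F(u_n)}{\bar F(u_n)}\to-\alpha t,\qquad
\sqrt{k_n}\,\frac{\psi_n(u_{n,t})-\psi_n(u_n)}{r_n\bar F(u_n)}\to-\alpha\kappa t. \tag{5.2}
$$
*Then (4.1) holds for $(\hat\theta_n^{\rm sl},\hat\theta_n^{\rm dj})$, with $\operatorname{Var}G=\nu^*((\bar h-\kappa\mathcal E)^2)$ and with the same $\operatorname{Var}G'$.*

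The excess variance of disjoint blocks is thus unaffected by the random threshold. Condition (5.2) takes the place of the bias conditions in [7]. For $c=0$ and $\kappa=\theta$ we recover the variance found there.

### 5.2 Existing results

**PoT approach.** The inequality between the limiting variances is [9, Theorem 2.5]. Equality was proved for the extremal index in [9] and for general cluster indices in [7]. It was extended to runs estimators in [8]. Chen and Kulik [6] expand the difference between the sliding and the disjoint statistics, also for large blocks. In their Section 1.3 they set aside functionals that can be made large by an accumulation of small values. These are the functionals treated here. Our results do not contradict those papers, since (1.2) fails in the cases where we find a gain.

**Block maxima framework.** Strict gains from sliding are known when the block events are not rare [21, 5]. In [5], as in (1.3), the gain does not depend on the serial dependence.

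**Ruin and large deviations.** We make no claim of novelty for the formulas in Proposition 3.4. For independent variables, see [11, 1] for ruin and [19] for the two-term approximation of sums. Dependent versions appear in [16, 17, 18] and, including the transition zone for linear processes, in [20]. These works concern $\psi_n$ itself. The sliding blocks variance also requires the joint behaviour of overlapping blocks. Our separation of big and small jumps follows the truncation method of that literature.

**Related limit laws.** Kulik, Soulier and Wintenberger [14, Proposition 2.14] found Gaussian and stable limits for the tail empirical process of a renewal chain that descends deterministically after each jump. This is the closest precursor of Theorem 4.2 that we know. It has independent jumps and no block length. A trichotomy like that in Theorem 4.2(c) is familiar from teletraffic models [15, 12]. The time scale $x_n^{-2}$ in Theorem 4.3 comes from Berman's theory of Gaussian sojourns [4].

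### 5.3 Open questions

- Find the limit law of $\hat\psi_n^{\rm sl}$ in regime (II) when $\alpha=2$.
- For $\mu=0$ and $\alpha\le2$, Theorem 4.1 gives equal variances when $r_n\le u_n^{\alpha-\delta}$ for some $\delta>0$. The boundary range $r_n=u_n^{\alpha-o(1)}$ is not covered.
- Extend Proposition 5.1 to regimes (II) and (III).

## 6 Proofs

Section 6.2 shows that a long block contains at most one relevant cluster. Section 6.3 uses this to approximate the estimators by sums of nearly independent terms. The theorems are proved in Sections 6.4–6.6, together with the corresponding parts of Proposition 3.4. We usually drop the index $n$.

### 6.1 Consequences of the mixing assumption

We work at a level $L\to\infty$, with $b=\lceil\log^3L\rceil$ and $\ell=\lceil\log^2L\rceil$. By (1.1), $r=o(n)$ and $\log u\asymp\log r\asymp\log n$. Whenever $n$ is involved, $L$ will also satisfy $\log L\asymp\log n$.

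Call a quantity *negligible* if it is $O(L^{-p})$ for every $p$. Then $\beta_\ell$ is negligible. By Berbee's lemma [3], polynomially many stretches of the series at mutual distances at least $\ell$ coincide with independent copies outside an event of negligible probability. Moments of polynomially bounded functions of such stretches can therefore be computed under independence, with a negligible error.

Let $\Delta_i$ be a function of $\boldsymbol X_{i+1,i+w}$ with $|\Delta_i|\le w$. Apply the Cauchy–Schwarz inequality at lags below $2w$ and the mixing covariance inequality at larger lags. This gives, for $q\le n$,
$$
\operatorname{Var}\Big(\sum_{i=0}^{q-1}\Delta_i\Big)\le4nw\sup_i\mathbb E\Delta_i^2+Cne^{-w/C}, \tag{6.1}
$$
$$
\operatorname{Var}\Big(\sum_{j=0}^{\lfloor n/w\rfloor-1}\Delta_{jw}\Big)\le\frac{3n}w\sup_i\mathbb E\Delta_i^2+Cne^{-w/C}. \tag{6.2}
$$

**Lemma 6.1.** *Let $V_j=f_n(\boldsymbol X_{jr+1,(j+2)r})\in[0,1]$ for $0\le j<M_n\le n$. Suppose that $s_n^2=\operatorname{Var}(\sum_jV_j)\to\infty$ and $M_n\operatorname{Var}V_0=O(s_n^2)$. Then $s_n^{-1}\sum_j(V_j-\mathbb EV_j)\xrightarrow{d}\mathcal N(0,1)$.*

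*Proof.* Put $z=\lceil\sqrt{s_n}\rceil$ and remove the terms with $j\equiv0,1\pmod z$. Their sum has variance
$$
O((M_n/z+1)\operatorname{Var}V_0)+o(1)=o(s_n^2).
$$
The remaining groups depend on stretches at distance at least $r$, so they can be treated as independent. Each group sum is at most $z=o(s_n)$, and Lindeberg's theorem applies. ∎

### 6.2 One cluster in a long block

Partition the positive integers into *short blocks* $I_1,I_2,\dots$ of length $b$, separated by *gaps* of length $\ell$. Put $B_m=(X_j/L)_{j\in I_m}$. For a window $(i,i+w]$ let
$$
\mathcal M_i=\{m:I_m\subset(i,i+w]\},\qquad v_{m,i}=\frac{\max I_m-i}{w},\qquad J=w\bar F(L).
$$
For a truncation level $y$, let $X_j'=X_j\mathbf 1\{|X_j|\le y\}$ and $S_j'=X'_1+\dots+X'_j$. All estimates below are uniform in $i$.

**Lemma 6.2.** *Suppose that $L^\epsilon\le w\le L^2$ and $y\le L^{1-\epsilon}$ for some $\epsilon>0$, and that $w\bar F(y)^2=o(\bar F(L))$. Fix $\eta>0$. Outside an event of probability $o(J)$, there is $m\in\mathcal M_i$ such that $\|B_{m'}\|\le\eta$ for all $m'\in\mathcal M_i\setminus\{m\}$ and*
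$$
\sum_{j=i+1}^{i+w}\big|X_j-X_j'-X_j\mathbf 1\{j\in I_m\}\big|\le\eta L. \tag{6.3}
$$

*Proof.* Let $D=\{j\in(i,i+w]:|X_j|>y\}$. We discard three events.

The first is that $D$ has diameter greater than $\ell$. Its probability is at most $w^2(\bar F(y)^2+\beta_\ell)=o(J)$.

The second is that $\sum|X_j|>\eta L/2$ over the $\ell$-neighbourhood of some gap that meets the window. For every $\varepsilon>0$,
$$
\mathbb P(\|\boldsymbol X_{1,3\ell}\|>\eta L/2)\le3\ell\bar F(\varepsilon L)+\mathbb P\Big(\sum_{j=1}^b|X_j|\mathbf 1\{|X_j|\le\varepsilon L\}>\eta L/2\Big).
$$
By (3.2) and $\ell=o(b)$, the left side is $o(b\bar F(L))$. There are $O(w/b)$ such gaps, so the second event has probability $o(J)$.

The third is that one of the at most two short blocks cut by the ends of the window has $\|B_m\|>\eta/2$. By Proposition 3.3, its probability is $O(b\bar F(L))=o(J)$.

Suppose that none of these events occurs. If $D\subset I_m$ for some $m\in\mathcal M_i$, choose this $m$. Otherwise $D$ lies in a cut block or within distance $\ell$ of a gap, and we choose any $m\in\mathcal M_i$. In both cases $\sum_{j\in D\setminus I_m}|X_j|\le\eta L/2$. The left side of (6.3), and each $L\|B_{m'}\|$, is then at most $\eta L/2+by\le\eta L$. ∎

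**Lemma 6.3.** *Suppose that $L^\epsilon\le w\le L^\gamma$ with $\gamma<\alpha\wedge2$, and that $\mu w/L\to c\in\mathbb R$. Fix $\eta>0$. Outside an event of probability $o(J)$, there is $m\in\mathcal M_i$ such that all other short blocks in the window have norm at most $\eta$, and the path $(S_{i+j}-S_i)/L$, $0\le j\le w$, is within $\eta$ of the path equal to*

- *$cj/w$ before $I_m$;*
- *$cv_{m,i}$ plus the successive partial sums of $B_m$ on $I_m$;*
- *$cj/w+\Sigma(B_m)$ after $I_m$.*

*Proof.* Choose $p\in(\gamma\vee1,\alpha\wedge2)$ and put $y=L^{1-\delta}$. For small $\delta>0$, Lemma 6.2 applies and
$$
w|\mathbb EX_0'-\mu|\le Cwy^{1-p}=o(L).
$$

Cut the window into intervals of length $\ell$, and treat the odd and the even intervals as two families of independent stretches. The centered sums of the $X'_j$ over these intervals are bounded by $2\ell y$. Their variances add up to at most
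$$
w\ell\,\mathbb E(X_0')^2\le C\ell L^{2+\gamma-p}.
$$
By Bernstein's inequality and a union bound,
$$
\max_{j\le w}|S'_{i+j}-S'_i-\mu j|\le\eta L/3
$$
outside an event of negligible probability. Combine this with Lemma 6.2 for $\eta/3$, and note that $j/w=v_{m,i}+o(1)$ for $i+j\in I_m$. ∎

### 6.3 Reduction to short blocks

Let $\tau_i=\inf\{j\ge1:S_{i+j}-S_i>u\}$. Under the assumptions of Lemma 6.3 we consider two settings.

- **(A)** $u/L\to1$, $c<1$, $E_i=\{K(\boldsymbol X_{i+1,i+w})>u\}$, and $h$ is given by (3.4).
- **(B)** $u\to\infty$, $u/L\to0$, $c=-1$, $E_i=\{sw<\tau_i\le w\}$ for a fixed $s\in(0,1)$, and $h(\boldsymbol x,v)=\mathbf 1\{s<v<R(\boldsymbol x)\}$.

In both settings put $\bar h=\int_0^1h(\cdot,v)\,dv$ and $Z_i=\sum_{m\in\mathcal M_i}h(B_m,v_{m,i})$. There is $\varepsilon_0>0$ such that $h(\boldsymbol x,v)\le\mathbf 1\{\|\boldsymbol x\|>\varepsilon_0\}$.

**Lemma 6.4.** *In both settings, $\sup_i\mathbb E(\mathbf 1_{E_i}-Z_i)^2=o(J)$.*

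*Proof.* Since $Z_i$ is a non-negative integer,
$$
(\mathbf 1_{E_i}-Z_i)^2\le\mathbf 1\{\mathbf 1_{E_i}\ne Z_i\}+2Z_i(Z_i-1).
$$
The short blocks can be treated as independent, so $\mathbb EZ_i(Z_i-1)=O(J^2)=o(J)$. It remains to prove that, for small $\eta$,
$$
\mathbb P(\mathbf 1_{E_i}\ne Z_i)\le(C\eta+o(1))J.
$$
We work on the event described in Lemma 6.3. Write $(\boldsymbol x,v)=(B_m,v_{m,i})$ for the distinguished block. For $\eta<\varepsilon_0$ we have $Z_i=h(\boldsymbol x,v)$.

*Setting (A).* The approximating path ends at $\Sigma(\boldsymbol x)+c$. Since $\Sigma\le R$, its maximum is
$$
\max\{0,\ R(\boldsymbol x)+cv,\ \Sigma(\boldsymbol x)+c\}+o(1).
$$
Hence $\mathbf 1_{E_i}=Z_i$ unless $|g(\boldsymbol x,v)-1|\le2\eta$. In that case $R(\boldsymbol x)$ is within $2\eta$ of $1-cv$, or $\Sigma(\boldsymbol x)$ is within $2\eta$ of $1-c$. These levels are at least $1-c_+>0$. By Proposition 3.3, a given short block has this property with probability at most $(C\eta+o(1))b\bar F(L)$. Sum over $\mathcal M_i$.

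*Setting (B).* Let $\eta<s/4$, and call a short block *large* if $R(B_m)>s/2$. Discard the event that some large block satisfies
$$
|R(B_m)-v_{m,i}|\le2\eta\qquad\text{or}\qquad|v_{m,i}-s|\le\eta.
$$
Its probability is at most $(C\eta+o(1))J$. Discard also the event that $\tau_i\le sw$ and some block with $v_{m,i}>s+\eta$ is large. Its probability is at most $CJ\,\mathbb P(\tau_0<\infty)+\beta_\ell$. This is $o(J)$, because $u\to\infty$ and $\sup_jS_j<\infty$ almost surely by the ergodic theorem.

Suppose that $R(\boldsymbol x)\le s/2$ or $R(\boldsymbol x)<v-2\eta$. For $j>sw$, the approximating path is at most $-s$ before $I_m$ and at most $R(\boldsymbol x)-(v\vee s)$ from $I_m$ on. The true path is therefore negative on $(sw,w]$, and $\mathbf 1_{E_i}=0=Z_i$.

Otherwise the block is large and $R(\boldsymbol x)>v+2\eta$. The true path then exceeds $\eta>u/L$ on $I_m$, so $\tau_i\le vw$. If $v<s-\eta$, both $\mathbf 1_{E_i}$ and $Z_i$ vanish. If $v>s+\eta$, both equal one. ∎

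**Proposition 6.5.** *In both settings, let $w\le r$ and $T=\sum_{I_m\subset[1,n]}\bar h(B_m)$. Then*
$$
\frac{\mathbb E\bar h^p(B_1)}{b\bar F(L)}\to\nu^*(\bar h^p)\quad(p=1,2,\dots),\qquad\frac{\mathbb P(E_0)}J\to\nu^*(\bar h), \tag{6.4}
$$
$$
\operatorname{Var}\Big(\frac1w\sum_{i=0}^{q-1}\mathbf 1_{E_i}-T\Big)=o(n\bar F(L)). \tag{6.5}
$$

*Proof.* Each $h(\cdot,v)$ is the indicator of a set $\{K_v>1\}$ with $K_v\in\mathcal K_1$. Products of such indicators correspond to minima of the $K_v$. Proposition 3.3 and dominated convergence on $[0,1]^p$ give the first limit.

For fixed $\boldsymbol x$, the set $\{v:h(\boldsymbol x,v)=1\}$ is an interval. A Riemann sum of $h(\boldsymbol x,\cdot)$ with mesh $\delta$ therefore equals
$$
\bar h(\boldsymbol x)+O(\delta)\mathbf 1\{\|\boldsymbol x\|>\varepsilon_0\}. \tag{6.6}
$$
The $B_m$ have the same law, so $\mathbb EZ_0/J\to\nu^*(\bar h)$. Since $\mathbf 1_{E_0}-Z_0$ is integer valued, Lemma 6.4 gives the second limit.

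By (6.1) and Lemma 6.4, we may replace $\mathbf 1_{E_i}$ with $Z_i$ in (6.5). A short block contained in $(r,n-r]$ contributes
$$
\frac1w\sum_{j=b}^wh(B_m,j/w)=\bar h(B_m)+O(b/w)\mathbf 1\{\|B_m\|>\varepsilon_0\}
$$
to $w^{-1}\sum_iZ_i$. For each of the other $O(r/b)$ short blocks, the error is at most $\mathbf 1\{\|B_m\|>\varepsilon_0\}$. Treating the blocks as independent, the variance of the total error is
$$
O\big((b/w)^2n\bar F(L)+r\bar F(L)\big)=o(n\bar F(L)).\qquad∎
$$

The sum $T$ has about $n/b$ terms, which lie in $[0,1]$ and can be treated as i.i.d. Thus (6.4) has the following consequences.

- If $n\bar F(L)\to\infty$, Lindeberg's theorem gives
$$
\frac{T-\mathbb ET}{\sqrt{n\bar F(L)}}\xrightarrow{d}\mathcal N(0,\nu^*(\bar h^2)). \tag{6.7}
$$
- If $n\bar F(L)\to\chi\in(0,\infty)$, expanding the exponential gives
$$
\mathbb Ee^{\mathrm it(T-\mathbb ET)}\to\exp\big\{\chi\,\nu^*(e^{\mathrm it\bar h}-1-\mathrm it\bar h)\big\}. \tag{6.8}
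$$

### 6.4 Proofs of Theorem 4.1 and Proposition 5.1

*Proof of Theorem 4.1.* Use setting (A) with $L=u$ and $w=r$. The first formula of Proposition 3.4 is contained in (6.4). By (6.5), (6.2) and Lemma 6.4, the sums $r^{-1}\sum_i\mathbf 1_{A_i}$ and $\sum_j\mathbf 1_{A_{jr}}$ differ by terms of variance $o(k)$ from $T$ and from
$$
T'=\sum_{j=0}^{m_n-1}\sum_{m\in\mathcal M_{jr}}h(B_m,v_{m,jr}),
$$
respectively. From (6.4), (6.6) and $h^2=h$ we obtain
$$
\frac{\operatorname{Var}T}k\to\nu^*(\bar h^2),\qquad
\frac{\operatorname{Cov}(T,T')}k\to\nu^*(\bar h^2),\qquad
\frac{\operatorname{Var}T'}k\to\nu^*(\bar h).
$$
The summands are bounded and $k\to\infty$, so the bivariate Lindeberg theorem proves (4.1).

If $K=\Sigma$, then $\bar h$ is an indicator. If $K=R$ and $c\le0$, then $h(\boldsymbol x,v)=\mathbf 1\{R(\boldsymbol x)>1+|c|v\}$. Hence
$$
\nu^*(\bar h)=\theta\int_0^1(1+|c|v)^{-\alpha}dv,\qquad
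\nu^*(\bar h^2)=2\theta\int_0^1v(1+|c|v)^{-\alpha}dv, \tag{6.9}
$$
where the second formula uses $h(\boldsymbol x,v)h(\boldsymbol x,v')=h(\boldsymbol x,v\vee v')$.

If $K=R$ and $0<c<1$, then $\{0<\bar h<1\}=\{\Sigma\le1-c<R<1\}$. By homogeneity, this set is $\nu^*$-null exactly when $R(\boldsymbol Q)=\Sigma_+(\boldsymbol Q)$ almost surely. Since $R\ge\Sigma_+$, this is equivalent to $\theta_R=\theta_\Sigma$. ∎

*Proof of Proposition 5.1.* Let $N^{\rm ex}(z)=\sum_{j=1}^n\mathbf 1\{|X_j|>z\}$ and $L=u$. By (5.1), the number of exceedances of $u/2$ in an interval of length $l\le b$ has second moment $O(l\bar F(u))$. So the gaps and the last incomplete block contribute variance $o(k)$ to $N^{\rm ex}(u_{n,t})$.

If a short block has $N>4M$ exceedances of $u/2$, then at least $N^2/2$ ordered pairs of them are at distance at least $M$. Hence
$$
\mathbb E[N^2\mathbf 1\{N>4M\}]\le4b\sum_{j=M}^b\mathbb P(|X_0|>u/2,\ |X_j|>u/2).
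$$
By (5.1) again, we may cap the count in each short block at $4M$ and let $M\to\infty$ afterwards.

The capped count is a finite sum of indicators $\mathbf 1\{K'>1\}$ with $K'\in\mathcal K_1$. The preceding proof therefore gives the joint asymptotic normality of $T$, $T'$ and $N^{\rm ex}(u)$. After division by $k$, the variance of $N^{\rm ex}(u)$ tends to $\nu^*(\mathcal E^2)$. Its covariances with both $T$ and $T'$ tend to $\nu^*(\mathcal E\bar h)$.

Replacing $u$ with $u_{n,t}$ changes a capped count with probability $o(b\bar F(u))$. Also, setting (A) applies to the threshold $u_{n,t}$ with the same $L$ and $h$. Put $\xi_n=(N^{\rm ex}(u)-k)/\sqrt k$. By (5.2), for each $t$,
$$
\frac{N^{\rm ex}(u_{n,t})-k}{\sqrt k}=\xi_n-\alpha t+o_{\mathbb P}(1),\qquad
\sqrt k\,\frac{\hat\psi_n^\bullet(u_{n,t})-\hat\psi_n^\bullet(u)}{r\bar F(u)}=-\alpha\kappa t+o_{\mathbb P}(1).
$$
The left sides are monotone in $t$, so both relations hold locally uniformly. The first gives $\sqrt k(\hat u_n/u-1)=\xi_n/\alpha+o_{\mathbb P}(1)$. The second then gives
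$$
\sqrt k(\hat\theta_n^\bullet-\tilde\theta_n^\bullet)=-\kappa\xi_n+o_{\mathbb P}(1).
$$
This correction is common to both estimators, and its limit is uncorrelated with $G'$. ∎

### 6.5 Proof of Theorem 4.2

Let $N(t)=\sum_{i=0}^{q-1}\mathbf 1\{\tau_i\le t\}$, so that $q\hat\psi_n^{\rm sl}=N(r)$.

**Bounds on a dyadic scale.** Apply Lemma 6.3 with $w=\lfloor t\rfloor$, $L=|\mu|w$ and $\eta=1/4$. Outside the exceptional event, the path can be positive at some $j>t/2$ only if $\|B_m\|>1/4$. Proposition 3.3 therefore gives
$$
\mathbb P(t/2<\tau_0\le t)\le Ct\bar F(t)
$$
for large $t$, uniformly in $u>0$. After enlarging $C$, this holds for all $t\ge1$. By (6.1),
$$
\operatorname{Var}(N(t)-N(t'))\le Cnt^2\bar F(t),\qquad t/2\le t'\le t. \tag{6.10}
$$
Sum the probabilities, respectively the standard deviations, over dyadic scales and use Potter's bounds. For large $t$ this gives
$$
\mathbb P(t<\tau_0<\infty)\le Ct\bar F(t), \tag{6.11}
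$$
$$
\operatorname{Var}(N(r)-N(t))\le Cnt^2\bar F(t)\qquad\text{if }\alpha>2,\ t\le r, \tag{6.12}
$$
$$
\operatorname{Var}N(t)\le Cnt^2\bar F(t)\qquad\text{if }\alpha<2. \tag{6.13}
$$

**Part (a).** Fix $a>0$ and use setting (A) with $L=u$, $w=\lceil au/|\mu|\rceil$ and $c=-a$. By (6.4) and (6.9),
$$
\mathbb P(\tau_0\le w)\sim\frac{\theta u\bar F(u)}{|\mu|}\int_0^a(1+z)^{-\alpha}dz.
$$
By (6.5), (6.7) and (6.9),
$$
\frac{|\mu|(N(w)-\mathbb EN(w))}{u\sqrt k}\xrightarrow{d}\mathcal N\Big(0,\ 2\theta\int_0^az(1+z)^{-\alpha}dz\Big). \tag{6.14}
$$
By (6.11), ruin after time $w$ has probability at most $Ca^{1-\alpha}u\bar F(u)$ for large $n$. Letting $a\to\infty$ gives the second formula of Proposition 3.4. With Markov's inequality for $N(r)-N(w)$, it also gives $\hat\psi_n^{\rm sl}/\psi_n\to1$ in probability.

Since $r\bar F(r)=o(u\bar F(u))$,
$$
\mathbb P(A_0\cap A_r)\le\mathbb P(r/2<\tau_0\le r)+\psi_n^2+\beta_{\lfloor r/2\rfloor}=o(\psi_n).
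$$
Hence $\operatorname{Var}(\sum_j\mathbf 1_{A_{jr}})\sim m_n\psi_n\asymp ku/r$. The claims on $\hat\psi_n^{\rm dj}$ follow from Lemma 6.1 and Markov's inequality.

Next take $p\in(1,\alpha\wedge2)$. By (6.1), $\operatorname{Var}N(u)\le Cnu^2\bar F(u)$. Add the increments between $u$ and $r$, using (6.10) and $\bar F(t)\le C\bar F(u)(t/u)^{-p}$. This gives
$$
\operatorname{Var}N(r)\le Cnu^2\bar F(u)(r/u)^{2-p}.
$$
Thus $e_n\sim\operatorname{Var}N(r)/(nr\psi_n)\le C(r/u)^{1-p}\to0$.

**Part (b).** By (6.12),
$$
\limsup_{n\to\infty}\frac{\operatorname{Var}(N(r)-N(w))}{ku^2}\le Ca^{2-\alpha}.
$$
We may therefore let $a\to\infty$ in (6.14). The limiting variance becomes $2\theta/((\alpha-1)(\alpha-2))$. It remains to use $\mathbb EN(r)\sim\theta ku/((\alpha-1)|\mu|)$.

**Part (c).** First let $w\le r$ be any integer sequence with $w/u\to\infty$ and $|\mu|w/a_n\to\lambda'\in[0,\infty)$. Use setting (B) with $L=|\mu|w$. Then
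$$
n\bar F(L)\to(\lambda')^{-\alpha}\in(0,\infty],\qquad
\sum_{i=0}^{q-1}\mathbf 1_{E_i}=N(w)-N(sw),\qquad
\bar h=((R\wedge1)-s)_+.
$$
By (6.13),
$$
\limsup_{n\to\infty}\frac{\operatorname{Var}N(sw)}{w^2n\bar F(L)}\le Cs^{2-\alpha}.
$$
We may thus let $s\to0$. In view of (6.5), the limits (6.7) and (6.8) hold with $N(w)/w$ in place of $T$ and $R\wedge1$ in place of $\bar h$.

The image of $\nu^*$ under $R$ has density $\theta\alpha z^{-\alpha-1}$ on $(0,\infty)$. If $\lambda'=0$, the limiting variance is therefore $\nu^*((R\wedge1)^2)=2\theta/(2-\alpha)$. If $\lambda'>0$, a change of variables gives
$$
|\mu|(N(w)-\mathbb EN(w))/a_n\xrightarrow{d}\Lambda_{\lambda'} .
$$
Taking $w=r$ settles the case $\lambda<\infty$.

If $\lambda=\infty$, take $w=\lceil\lambda'a_n/|\mu|\rceil$ with $\lambda'>0$. This choice is allowed, since $k\to\infty$ implies $u=o(a_n)$. By (6.11),
$$
\limsup_{n\to\infty}\mathbb E[N(r)-N(w)]/a_n\le C(\lambda')^{1-\alpha}.
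$$
Finally, $\Lambda_{\lambda'}\to\Lambda_\infty$ in law as $\lambda'\to\infty$. ∎

### 6.6 Proofs of Theorem 4.3 and Corollary 4.4

We use Sakhanenko's theorem [22] in the following form. Let $p>2$, and let $\xi_1,\dots,\xi_N$ be independent centered variables with finite $p$-th moments. On a suitable probability space there are independent centered normal variables $\gamma_j$, with $\operatorname{Var}\gamma_j=\operatorname{Var}\xi_j$, such that
$$
\mathbb P\Big(\max_{l\le N}\Big|\sum_{j\le l}(\xi_j-\gamma_j)\Big|>z\Big)\le C_pz^{-p}\sum_{j\le N}\mathbb E|\xi_j|^p,\qquad z>0.
$$

**Lemma 6.6.** *In regime (III), let $y=r^{1/2-\delta}$ with $0<\delta<(\alpha-2)/(4\alpha)$. There is $\zeta>0$ such that, for each $n$, one can construct a standard Brownian motion $W$ with*
$$
\mathbb P\Big(\sup_{0\le t\le3}\Big|\frac{S'_{\lfloor rt\rfloor}}{\sigma\sqrt r}-W(t)\Big|>r^{-\zeta}\Big)=O(r^{-\alpha}).
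$$

*Proof.* The exponent $\zeta>0$ may decrease from line to line. Since $\mu=0$, Karamata's theorem gives $r|\mathbb EX_0'|\le Cry\bar F(y)\le r^{1/2-\zeta}$. So we may center the $X_j'$.

For $p_0\in(2,\alpha)$, the $L^{p_0}$ norm of $X_0-X_0'$ is $O(r^{-\zeta})$. Davydov's covariance inequality and geometric mixing yield
$$
\operatorname{Var}S_j'=j\sigma^2+O(1+jr^{-\zeta}).
$$
Cover $[1,3r]$ by periods of length $l=\lceil r^{\delta/2}\rceil$. Split each period into a main part of length $l-\ell$ and a final part of length $\ell$. Each of the two families of centered sums can be coupled with an i.i.d. family.

The sums over the final parts are bounded by $2\ell y$ and have total variance $O(r\ell/l)$. By Bernstein's inequality, their partial sums exceed $r^{1/2-\delta/8}$ in absolute value with negligible probability. An incomplete period contributes $O(ly)=O(r^{1/2-\delta/2})$.

The sums over the main parts are also $O(r^{1/2-\delta/2})$. Apply Sakhanenko's theorem with $z=r^{1/2-\delta/4}$ and $p=4(\alpha+1)/\delta$. The error probability is $O(r^{1-p\delta/4})=O(r^{-\alpha})$. The Gaussian partial sums can be written as $\sigma_r\sqrt r\,W(jl/r)$, where
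$$
\sigma_r^2=\operatorname{Var}(S'_{l-\ell})/l=\sigma^2+O(r^{-\zeta}).
$$
Outside an event of negligible probability, $\sup_{t\le3}|W(t)|\le\log r$ and $W$ oscillates by at most $\sqrt{l/r}\,\log r$ on each rescaled period. This completes the proof. ∎

Define
$$
\Gamma(t)=\begin{cases}W(t+1)-W(t),&K=\Sigma,\\ \max_{t\le s\le t+1}W(s)-W(t),&K=R,\end{cases}
\qquad\Pi(x,t)=\mathbb P(\Gamma(0)>x,\ \Gamma(t)>x).
$$
For $x>0$ we have $\Pi(x,0)=\omega_K\bar\Phi(x)$, and $\Pi(x,t)=\omega_K^2\bar\Phi(x)^2$ for $t\ge1$. The next lemma is proved in Section 6.7.

**Lemma 6.7.** *As $x\to\infty$, $\ 2\int_0^1\Pi(x,t)\,dt\sim d_K\bar\Phi(x)/x^2$.*

*Proof of Theorem 4.3.* Arguing along subsequences, we may assume that $\log r/\log u$ converges. Its limit is at most $2$. If the limit is less than $2$, then $\bar\Phi(x)$ is negligible and Theorem 4.1 applies with $c=0$.

So let $u=r^{1/2+o(1)}$, and take $L=u$, $w=r$. Then $x=r^{o(1)}$ and $J=r^{1-\alpha/2+o(1)}$. Put
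$$
\Xi=J+\bar\Phi(x)/x^2,\qquad\varepsilon_1=(\alpha-2)/2 .
$$
Fix $\eta\in(0,1/6)$. Let $\delta=\eta^2\varepsilon_1/(200\alpha)$ and $y=r^{1/2-\delta}$. Then Lemmas 6.2 and 6.6 apply, and $r\bar F(y)=Jr^{\alpha\delta+o(1)}$.

**Step 1: the two mechanisms do not act together.** Let
$$
\Omega_1=\Big\{\max_{1\le j\le3r}|X_j|>y\Big\},\qquad\Omega_2=\Big\{\max_{1\le j\le3r}|S_j'|>\eta u\Big\}.
$$
We claim that $\mathbb P(\Omega_1\cap\Omega_2)=o(\Xi)$.

If $x^2\le\varepsilon_1\log r$, then
$$
\mathbb P(\Omega_1)\le r^{-\varepsilon_1+\alpha\delta+o(1)},\qquad\Xi\ge r^{-\varepsilon_1/2+o(1)},
$$
and the claim follows.

If $x^2>\varepsilon_1\log r$, Lemma 6.6 and the reflection principle give
$$
\mathbb P\Big(\max_{j\le3r}|S_j'|>\eta u/3\Big)\le2e^{-\eta^2x^2/96}+O(r^{-\alpha})=O(r^{-2\alpha\delta}).
$$
Fix $j\le3r$. Since $\ell y=o(u)$, on $\Omega_2$ at least one of
$$
\max_{l\le j-\ell}|S_l'|,\qquad\max_{j+\ell\le l\le3r}|S_l'-S_{j+\ell}'|
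$$
exceeds $\eta u/3$. Each of these depends on a stretch lying on one side of $j$, at distance at least $\ell$. A union bound over $j$ gives
$$
\mathbb P(\Omega_1\cap\Omega_2)\le Cr\big(\bar F(y)r^{-2\alpha\delta}+\beta_\ell\big)=o(J).
$$

**Step 2: splitting the joint probabilities.** For $0\le i<2r$ let
$$
G_i=\{K(\boldsymbol X'_{i+1,i+r})>u\},\qquad H_i=\{K(B_m)>1\text{ for some }m\in\mathcal M_i\}.
$$
Then $G_i\subset\Omega_2$ and $H_i\subset\Omega_1$. On $\Omega_1^c$, the events $A_i$ and $G_i$ coincide.

Both $\Sigma$ and $R$ are 1-Lipschitz with respect to the maximum of the absolute partial sums. On $\Omega_2^c$, outside the exceptional event of Lemma 6.2, we therefore have
$$
|K(\boldsymbol X_{i+1,i+r})/u-K(B_m)|\le3\eta.
$$
By Proposition 3.3, $A_i$ and $H_i$ coincide on $\Omega_2^c$ up to an event of probability at most $(C\eta+o(1))J$. With Step 1 this gives, uniformly in $i$,
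$$
\mathbb P(A_0\cap A_i)=\mathbb P(G_0\cap G_i)+\mathbb P(H_0\cap H_i)+O(\eta J)+o(\Xi), \tag{6.15}
$$
where the constant in $O(\eta J)$ does not depend on $\eta$.

**Step 3: evaluating the two terms.** The probability that two different short blocks in $[1,3r]$ satisfy $K(B_m)>1$ is $O(J^2)$. Hence
$$
\mathbb P(H_0\cap H_i)=\theta J(1-i/r)_++o(J).
$$
By Lemma 6.6, uniformly in $t\in[0,2)$,
$$
\Pi(x+2r^{-\zeta},t)-O(r^{-\alpha})\le\mathbb P(G_0\cap G_{\lfloor rt\rfloor})\le\Pi(x-2r^{-\zeta},t)+O(r^{-\alpha}).
$$
Here $r^{-\alpha}=o(J)$, and $\bar\Phi(x\pm2r^{-\zeta})\sim\bar\Phi(x)$ because $x=r^{o(1)}$.

Insert these estimates in (6.15), let $n\to\infty$, and then let $\eta\to0$. The case $i=0$ gives the third formula of Proposition 3.4. The case $i=r$ gives $\mathbb P(A_0\cap A_r)=o(\Xi)$. Averaging over $i$ and using Lemma 6.7 gives
$$
\frac2r\sum_{i=0}^{2r-1}\mathbb P(A_0\cap A_i)=\theta J+d_K\frac{\bar\Phi(x)}{x^2}+o(\Xi). \tag{6.16}
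$$

**Step 4: conclusion.** Covariances at lags of at least $2r$ are negligible. The bound on $\mathbb P(A_0\cap A_r)$ therefore gives $\operatorname{Var}(\hat\psi_n^{\rm dj})\sim\psi_n/m_n$. We also have $r=o(n)$ and $\psi_n^2+\psi_n/r=o(\Xi)$. So $\operatorname{Var}(\hat\psi_n^{\rm sl})$ is asymptotic to $r/n$ times (6.16).

Apply Lemma 6.1 first with $V_j=\mathbf 1_{A_{jr}}$, and then with $V_j=r^{-1}\sum_{i=jr}^{(j+1)r-1}\mathbf 1_{A_i}$. In the second case $\mathbb EV_0^2=O(\Xi)$ by (6.16), and the incomplete last group contributes at most one. In both cases $s_n^2\ge k/C\to\infty$. ∎

*Proof of Corollary 4.4.* We again argue along subsequences.

If $\mu<0$, let $\mu r/u\to c\in[-\infty,0]$. For finite $c$, Theorem 4.1 gives (1.3) and
$$
\tilde\theta_n^{\rm sl}\xrightarrow{\mathbb P}\theta\int_0^1(1+|c|v)^{-\alpha}dv.
$$
For $c=-\infty$, both $e_n$ and $\tilde\theta_n^{\rm sl}$ tend to zero, by Theorem 4.2(a) and Proposition 3.4. Each of the three statements thus holds exactly when $c=0$.

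In regime (III), let $\bar\Phi(x)/(r\bar F(u))\to\chi\in[0,\infty]$. By Theorem 4.3 and Proposition 3.4, $e_n\to\theta/(\theta+2\chi)$ and $\tilde\theta_n^{\rm sl}\to\theta+2\chi$ in probability. Each statement holds exactly when $\chi=0$. ∎

### 6.7 Auxiliary results

*Proof of Lemma 6.7.* Let $K=R$ and $0<t<1$. Put
$$
U=W(t),\quad M=\max_{[t,1]}W-W(t),\quad Y=\max_{[t,1]}W-W(1),\quad V=\max_{[1,1+t]}W-W(1).
$$
Then $U$, $(M,Y)$ and $V$ are independent, and
$$
\Gamma(0)=\max\Big\{\max_{[0,t]}W,\ U+M\Big\},\qquad\Gamma(t)=M+(V-Y)_+ .
$$
The event $\{\max_{[0,t]}W>x\}$ is independent of $\Gamma(t)$, so it contributes at most $4\bar\Phi(x)^2$ to $\Pi(x,t)$. We may therefore replace $\Pi$ with
$$
\Pi_0(x,t)=\mathbb P\big(M+\min\{U,(V-Y)_+\}>x\big).
$$

**Domination.** The variables $M$ and $V$ are distributed as absolute values of centered normal variables with variances $1-t$ and $t$. Hence
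$$
\Pi_0(x,t)\le\mathbb P\big(M+(U+V)/2>x\big)\le4\bar\Phi\big(x/\sqrt{1-t/2}\big)\le4\bar\Phi(x)e^{-x^2t/4}. \tag{6.17}
$$

**Pointwise limit.** Let $\varphi_v$ be the $\mathcal N(0,v)$ density. By the reflection principle,
$$
\mathbb P(M>z,\ Y\in dy)=2\varphi_{1-t}(z+y)\,dy,\qquad z,y\ge0.
$$
Put $t=s/x^2$, $U=\sqrt s\,\xi_1/x$ and $V=\sqrt s\,|\xi_2|/x$, where $\xi_1,\xi_2$ are independent standard normal variables. With $a(y)=\min\{\sqrt s\,\xi_1,(\sqrt s\,|\xi_2|-y)_+\}$,
$$
\Pi_0(x,s/x^2)=\frac2x\,\mathbb E\int_0^\infty\varphi_{1-t}\Big(\Big(x-\frac{a(y)}x\Big)_++\frac yx\Big)dy .
$$
The integrand divided by $\varphi(x)$ tends to $e^{a(y)-y-s/2}$. Since $z^2\ge2xz-x^2$ for all real $z$, this ratio is at most $Ce^{\sqrt s|\xi_2|-y}$ for large $x$. Therefore
$$
\frac{\Pi_0(x,s/x^2)}{\bar\Phi(x)}\to2e^{-s/2}\,\mathbb Ef(\sqrt s\,\xi_1,\sqrt s\,|\xi_2|),\qquad
f(z_1,z_2)=\int_0^\infty e^{\min\{z_1,(z_2-y)_+\}-y}dy .
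$$
By (6.17), we may integrate this limit over $s>0$. The modified Bessel function $\mathsf K_0$ satisfies
$$
\int_0^\infty\frac{e^{-s/2-\rho^2/(2s)}}{2\pi s}\,ds=\frac{\mathsf K_0(\rho)}\pi.
$$
So the lemma holds with
$$
d_R=\frac8\pi\iint_{z_2>0}\mathsf K_0(|z|)f(z)\,dz , \tag{6.18}
$$
where $|z|$ is the Euclidean norm.

**Evaluation.** Direct integration gives, for almost all $z$ with $z_2>0$,
$$
f(z)=e^{z_1}\mathbf 1\{z_1<z_2\}+\tfrac12e^{z_2}\mathbf 1\{z_1>z_2\}+\tfrac12e^{-z_2}\mathbf 1\{z_1>0\}-\tfrac12e^{2z_1-z_2}\mathbf 1\{0<z_1<z_2\}.
$$
We use the classical Laplace transform
$$
\int_0^\infty\mathsf K_0(\rho)e^{-\rho\cos\phi}d\rho=\frac\phi{\sin\phi},\qquad0\le\phi<\pi, \tag{6.19}
$$
with value $1$ at $\phi=0$. Differentiating it shows that
$$
\int_0^\phi\!\!\int_0^\infty\mathsf K_0(\rho)e^{-\rho\cos\phi'}\rho\,d\rho\,d\phi'=\Psi(\phi):=\frac{\phi-\sin\phi\cos\phi}{2\sin^2\phi}.
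$$
The first three terms of $f$ thus contribute
$$
\Psi(3\pi/4)=\frac{3\pi}4+\frac12,\qquad\frac{\Psi(3\pi/4)-\Psi(\pi/2)}2=\frac{\pi+1}4,\qquad\frac{\Psi(\pi/2)}2=\frac\pi8
$$
to the integral in (6.18).

For the last term, let $I$ be the integral of $\mathsf K_0(|z|)e^{2z_1-z_2}$ over the sector $0<z_1<z_2$. Away from the origin, the Laplacian leaves $\mathsf K_0(|z|)$ unchanged and multiplies the exponential by $5$. Apply Green's identity on the sector with a small disc removed. The normal derivative of $\mathsf K_0(|z|)$ vanishes on both rays. The small arc contributes $-\pi/4$ in the limit, because $\rho\mathsf K_0'(\rho)\to-1$. There is no contribution from infinity, because $2z_1-z_2\le|z|/\sqrt2$ on the sector. By (6.19),
$$
4I=-2\int_0^\infty\mathsf K_0(\rho)e^{-\rho}d\rho+\frac3{\sqrt2}\int_0^\infty\mathsf K_0(\rho)e^{\rho/\sqrt2}d\rho-\frac\pi4=-2+\frac{9\pi}4-\frac\pi4 .
$$
The last term of $f$ therefore contributes $-I/2=-(\pi-1)/4$. The four contributions add up to $7\pi/8+1$, and (6.18) gives $d_R=7+8/\pi$.

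**The case $K=\Sigma$.** Now $\Pi(x,t)=\mathbb P(M+U\wedge V>x)$, where $U$, $M$ and $V$ are the increments of $W$ over $[0,t]$, $[t,1]$ and $[1,1+t]$. The bound (6.17) remains valid. The same limiting argument gives
$$
\Pi(x,s/x^2)/\bar\Phi(x)\to e^{-s/2}\,\mathbb Ee^{\sqrt s(\xi_1\wedge\xi_2)}.
$$
Hence
$$
d_\Sigma=\frac2\pi\iint\mathsf K_0(|z|)e^{z_1\wedge z_2}dz=\frac4\pi\{\Psi(\pi/4)+\Psi(3\pi/4)\}=4 .\qquad∎
$$

*Proof of Lemma 3.2.* Suppose that the series is $m$-dependent. Then (3.1) follows from $b\bar F(sL)\to0$. The event in (3.2) requires at least $\eta/(2\varepsilon)$ indices with $|X_j|>\eta L/(2b)$. For small $\varepsilon$, two of them are more than $m$ apart. This has probability at most $b^2\bar F(\eta L/(2b))^2=o(b\bar F(L))$.

Now assume (3.3). Markov's inequality and Karamata's theorem give, for all $s,t>0$,
$$
\mathbb P(|X_0|>sL,\ |X_j|>tL)\le C(\rho^j+L^{-p})\bar F(L).
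$$
Stationarity and a union bound yield (3.1).

For (3.2), put $z_l=2^{-l}\varepsilon L$ for those $l\ge0$ with $z_l\ge\sqrt L$. Let $N_l$ count the $j\le b$ with $z_l/2<|X_j|\le z_l$. By (3.3), given the past at any such time, the expected number of further such times is bounded by a constant independent of $l$, $\varepsilon$ and $L$. Applying Markov's inequality at successive stopping times gives
$$
\mathbb P(N_l>t)\le Ce^{-t/C}\,\mathbb P(N_l\ge1)\le Ce^{-t/C}\,b\bar F(z_l/2).
$$
The terms with $|X_j|\le\sqrt L$ add up to $o(L)$. So the event in (3.2) forces $N_l>\eta2^{l/2}/(8\varepsilon)$ for some $l$. By Potter's bounds, the ratio in (3.2) is eventually at most
$$
C\sum_{l\ge0}(2^l/\varepsilon)^{\alpha+1}\exp\{-\eta2^{l/2}/(C\varepsilon)\},
$$
which tends to zero with $\varepsilon$. ∎

## References

Statement numbers for [6], [7], [9] and [14] refer to the arXiv versions.

1. S. Asmussen and C. Klüppelberg. Large deviations results for subexponential tails, with applications to insurance risk. *Stochastic Process. Appl.* 64 (1996).
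2. B. Basrak and J. Segers. Regularly varying multivariate time series. *Stochastic Process. Appl.* 119 (2009).
3. H. Berbee. *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum, Amsterdam, 1979.
4. S. M. Berman. *Sojourns and Extremes of Stochastic Processes.* Wadsworth & Brooks/Cole, 1992.
5. A. Bücher and J. Segers. Inference for heavy tailed stationary time series based on sliding blocks. *Electron. J. Stat.* 12 (2018).
6. Z. Chen and R. Kulik. Asymptotic expansions for blocks estimators: PoT framework. arXiv:2309.03163.
7. Y. Cissokho and R. Kulik. Estimation of cluster functionals for regularly varying time series: sliding blocks estimators. arXiv:2005.11378 (May 2020).
8. Y. Cissokho and R. Kulik. Estimation of cluster functionals for regularly varying time series: runs estimators. *Electron. J. Stat.* 16 (2022).
9. H. Drees and S. Neblung. Asymptotics for sliding blocks estimators of rare events. *Bernoulli* 27 (2021). arXiv:2003.01016.
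10. H. Drees and H. Rootzén. Limit theorems for empirical processes of cluster functionals. *Ann. Statist.* 38 (2010).
11. P. Embrechts and N. Veraverbeke. Estimates for the probability of ruin with special emphasis on the possibility of large claims. *Insurance Math. Econom.* 1 (1982).
12. R. Gaigalas and I. Kaj. Convergence of scaled renewal processes and a packet arrival model. *Bernoulli* 9 (2003).
13. R. Kulik and P. Soulier. *Heavy-Tailed Time Series.* Springer, 2020.
14. R. Kulik, P. Soulier and O. Wintenberger. The tail empirical process of regularly varying functions of geometrically ergodic Markov chains. *Stochastic Process. Appl.* 129 (2019). arXiv:1511.04903.
15. T. Mikosch, S. Resnick, H. Rootzén and A. Stegeman. Is network traffic approximated by stable Lévy motion or fractional Brownian motion? *Ann. Appl. Probab.* 12 (2002).
16. T. Mikosch and G. Samorodnitsky. The supremum of a negative drift random walk with dependent heavy-tailed steps. *Ann. Appl. Probab.* 10 (2000).
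17. T. Mikosch and O. Wintenberger. Precise large deviations for dependent regularly varying sequences. *Probab. Theory Related Fields* 156 (2013).
18. T. Mikosch and O. Wintenberger. A large deviations approach to limit theory for heavy-tailed time series. *Probab. Theory Related Fields* 166 (2016).
19. S. V. Nagaev. Large deviations of sums of independent random variables. *Ann. Probab.* 7 (1979).
20. M. Peligrad, H. Sang, Y. Zhong and W. B. Wu. Exact moderate and large deviations for linear processes. *Statist. Sinica* 24 (2014).
21. C. Y. Robert, J. Segers and C. A. T. Ferro. A sliding blocks estimator for the extremal index. *Electron. J. Stat.* 3 (2009).
22. A. I. Sakhanenko. Estimates in an invariance principle (in Russian). In *Limit Theorems of Probability Theory*, Trudy Inst. Mat. 5, Nauka, Novosibirsk, 1985.
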